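\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hel}{\mathsf d}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Sharp Limits for Estimating Signal and Matrix Features\\
in Quantized Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately one feature of a signal, such as an
entry or a correlation with a template, can be estimated from $M$ noiseless
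Gaussian projections passed through a dithered uniform quantizer of
resolution $\delta$. The signal is fixed and lies in an arbitrary compact
symmetric convex set. We assume that this set has radius at least
$\delta/M$ and that its entropy radius $\epsilon_M$, which has the order of
the minimax reconstruction error, is at most $\delta/20$. We prove that, up
to universal constants, every linear feature is as hard to estimate as it
is in white Gaussian noise of level $\rho_M=\sqrt{\delta\epsilon_M/M}$.
Moreover, $\rho_M$ is the lowest noise level that can be simulated from the
quantized data, and it is the minimax error for the signal norm. The lower
bound rests on showing that the unresolved part of a signal acts as noise,
whatever the geometry of the set. For compressible vectors and matrices,
until $M$ is so large that the ambient dimension sets the rate, the optimal
error on one entry is $M^{-2/3}$, with an explicit logarithmic factor for
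vectors. Consistent Basis Pursuit (CoBP) followed by one correction attains
it. In the same range, a guarantee valid for all signals at once cannot beat
$M^{-1/3}$, even for one entry.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Quantized Compressed Sensing (QCS), a low-complexity signal is estimated
from a few quantized random projections. Moshtaghpour, Jacques, Cambareri,
Degraux and De Vleeschouwer \cite{cobp} studied the Consistent Basis Pursuit
(CoBP) program, which minimizes an atomic norm among the vectors that
reproduce the observations. For Gaussian projections and a dithered uniform
quantizer, they bounded its error by $O(M^{-1/4})$, uniformly over
compressible vectors or matrices. They also stressed that dithering makes
the signal norm accessible at very low bit rates. For the whole signal, the
best uniform decay is now known to be $M^{-1/3}$ up to logarithms
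\cite{oymak,dirksen,jung,chenyuan,cmy}.

Often only a feature of the signal is wanted: one pixel, one matrix entry, a
matched filter output, or the norm. The CoBP guarantee bounds the error on
any of these by $O(M^{-1/4})$, and this work asks how far that can be
improved. Plain averaging of the observations reaches $M^{-1/2}$. If the
rest of the signal were known, the sharp edges of the quantization cells
would allow $\delta/M$, where $\delta$ is the resolution. We show that the
answer is governed by
\begin{equation}
\label{eq:law}
\rho_M=\sqrt{\epsilon_M\cdot\delta/M},
\end{equation}
the geometric mean of this oracle error and of the minimax error $\epsilon_M$
for the whole signal.

More precisely, let the sensing matrix be Gaussian and let the signal be
fixed in a compact symmetric convex set $\cl K$ of radius at least
$\delta/M$, with $\epsilon_M\leq\delta/20$. Prop.~\ref{prop:main} shows that,
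for every $\bs v$, the minimax error on $\scp{\bs v}{\bs x_0}$ has the order
of
\[
\max\{\scp{\bs v}{\bs u}:\ \bs u\in\cl K,\ \|\bs u\|_2\leq\rho_M\}.
\]
This is also the minimax error in white noise of level $\rho_M$
\cite{donoho}. For the two compressible models of \cite{cobp}, in the ranges
of $M$ given in Sec.~\ref{sec:examples}, it yields the exponent $2/3$. No such
gain is possible under the uniform type of guarantee used in \cite{cobp}
(Prop.~\ref{prop:uniform}).

The main difficulty is the lower bound. Any two signals much more than
$\delta/M$ apart can be told apart, so a two-point argument stops at
$\delta/M$. We must show instead that the part of the signal that no decoder
can resolve blurs the cell edges as independent noise would. This is not
obvious, since that part is shared by all the measurements and ranges over a
set with no product structure.

Sec.~\ref{sec:model} sets up the problem and discusses earlier work.
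Sec.~\ref{sec:hiding} proves the blurring property, and Sec.~\ref{sec:upper}
constructs the estimators. Sec.~\ref{sec:limits} combines the two, and
Sec.~\ref{sec:examples} computes the rates for vectors and matrices.

\medskip
\noindent\emph{Conventions:} The unit Euclidean ball is $\bb B^N$, and
$n\times n$ matrices are identified with vectors of length $N=n^2$. A set is
$t$-separated if its distinct points are at least $t$ apart. We write
$t_+=\max(t,0)$. For two densities,
$\hel(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is jointly convex, and
the total variation distance satisfies $\TV\leq\sqrt{\hel}$. The constants
$c,C>0$ and those hidden in $\lesssim,\gtrsim,\asymp$ are universal. The
model is invariant under a common scaling of the signal and the quantizer, so
\emph{we set $\delta=1$ in the proofs of all propositions}.

\section{Quantized Compressed Sensing of Signal Features}
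\label{sec:model}

\subsection{Signal Sets and Their Complexity}

Throughout, $\cl K=-\cl K\subset\bb R^N$ is compact and convex, and its
radius satisfies $R_{\cl K}:=\max_{\bs u\in\cl K}\|\bs u\|_2\geq\delta/M$.
The sets of \cite{cobp} have the form
$\overline{\cl K}_s=\{\bs u:\|\bs u\|_\sharp\leq s,\ \|\bs u\|_2\leq1\}$ for a
norm $\|\cdot\|_\sharp$. We use three local quantities:
\begin{itemize}
\item the entropy $\cl H(t)$, the logarithm of the largest size of a
$t$-separated subset of $\cl K\cap2t\bb B^N$;
\item the width $w(\cl K\cap t\bb B^N)$, where
$w(\cl S)=\bb E\sup_{\bs u\in\cl S}|\scp{\bs g}{\bs u}|$ and
$\bs g\sim\cl N(0,\Id)$;
\item the modulus
$\omega_{\bs v}(t)=\max\{\scp{\bs v}{\bs u}:\bs u\in\cl K\cap t\bb B^N\}$.
\end{itemize}
Since shrinking maps $\cl K$ into itself, $\cl H(t)$,
$w(\cl K\cap t\bb B^N)/t$ and $\omega_{\bs v}(t)/t$ are non-increasing. The
\emph{entropy radius} $\epsilon_M$ and the \emph{width radius}
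$\bar\epsilon_M>0$ are defined by
\[
\epsilon_M=\sup\{t>0:\cl H(t)\geq Mt/\delta\},\qquad
w(\cl K\cap\bar\epsilon_M\bb B^N)^2=M\bar\epsilon_M^3/\delta .
\]
Let $L_M=M\epsilon_M/\delta$ and define $\rho_M$ by \eqref{eq:law}. As $\cl K$
contains a centered segment of length $2\delta/M$, we have $L_M\geq1$ and
$M\bar\epsilon_M/\delta\geq2/\pi$. The definitions also give
\begin{equation}
\label{eq:facts}
\rho_M=\frac{\epsilon_M}{\sqrt{L_M}}\leq\epsilon_M\leq2R_{\cl K},\qquad
\cl H(t)\geq L_M\ \text{ for }t<\epsilon_M,\qquad \cl H(2\epsilon_M)<2L_M .
\end{equation}

We shall need to pass to sections of codimension two. Let
$\cl B\subset R\,\bb B^N$ be compact, symmetric and convex, and let $\bs a$
maximize $\scp{\bs z}{\cdot}$ on $\cl B$. Subtracting a multiple of $\bs a$
shows that $\cl B\subset[-\bs a,\bs a]+2(\cl B\cap\bs z^\perp)$. Applying this
twice, we get for $\cl V=\{\bs z,\bs v\}^\perp$
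\begin{equation}
\label{eq:section}
\cl B\subset[-\bs a,\bs a]+[-\bs a',\bs a']+4(\cl B\cap\cl V),\qquad
\|\bs a\|_2+\|\bs a'\|_2\leq3R .
\end{equation}

\subsection{Quantized Compressed Sensing}

With $\cl Q(t)=\delta(\lfloor t/\delta\rfloor+\frac12)$ acting on each
component, the observations are
\[
\bs q=\bs A(\bs x_0):=\cl Q(\bs\Phi\bs x_0+\bs\xi),\qquad \bs x_0\in\cl K .
\]
The rows $\bs\varphi_1,\dots,\bs\varphi_M$ of $\bs\Phi$ are independent
$\cl N(0,\Id)$ vectors, and the dither $\bs\xi$ is uniform on
$[-\delta/2,\delta/2]^M$ and independent of $\bs\Phi$. An estimator is any
measurable, possibly randomized, function of $(\bs\Phi,\bs\xi,\bs q)$. It may
depend on $\cl K$.

For fixed $\bs x_0$, dithering gives \cite{gray}
\[
\bs y:=\bs q-\bs\xi=\bs\Phi\bs x_0+\bs n,
\]
with $\bs n$ uniform on $[-\delta/2,\delta/2]^M$ and independent of
$\bs\Phi$. Almost surely $\bs q=\cl Q(\bs y)$, so $(\bs\Phi,\bs y)$ determines
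all the data.

Take $\delta=1$, fix $\bs u$, and let
$z_i=\scp{\bs\varphi_i}{\bs x_0-\bs u}$. The discrepancy
$e_i=q_i-A_i(\bs u)$ is the integer nearest to $z_i+n_i$. Given
$\bs\varphi_i$, it equals $\lfloor z_i\rfloor$ or $\lceil z_i\rceil$, with
\begin{equation}
\label{eq:round}
\bb E[e_i|\bs\varphi_i]=z_i,\qquad
\bb E[|e_i|\,|\bs\varphi_i]=|z_i|,\qquad
\bb E[e_i^2|\bs\varphi_i]\leq z_i^2+|z_i| .
\end{equation}
In particular, for any $\delta$,
\begin{equation}
\label{eq:twopoint}
\bb P[\bs A(\bs u)\neq\bs A(\bs x_0)]\leq M\|\bs u-\bs x_0\|_2/\delta .
\end{equation}

The minimax error $\cl E_M(F)$ of a scalar or vector feature $F$ is the
infimum of all $t$ for which some estimator $\hat F$ satisfies
\[
\bb P[\|\hat F-F(\bs x_0)\|_2\leq t]\geq3/4\quad\text{for each }\bs x_0\in\cl K .
\]
We also let $\tau_M$ be the infimum of all $\tau$ for which some estimator
has, for each $\bs x_0\in\cl K$, a law within total variation $1/10$ of
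$\cl N(\bs x_0,\tau^2\Id)$.

\paragraph{1-bit Quantization Regime:} The bits
$\sign(\bs\Phi\bs x_0+\bs\xi)$ are functions of $\bs q$, so all our lower
bounds apply to them. If $\cl K\subset\bb B^N$ and $\delta^2\geq8\log(40M)$,
then $\bs q\in\{\pm\delta/2\}^M$ with probability at least $0.95$. Our
estimators succeed with probability at least $0.85$. For such $\delta$, our
upper bounds on $\cl E_M$ therefore hold with one bit per measurement.

\subsection{Known Estimates}

The CoBP program of \cite{cobp} reads
\[
\min_{\bs u\in\bb B^N}\|\bs u\|_\sharp\quad\text{s.t.}\quad
\|\bs\Phi\bs u-\bs y\|_\infty\leq\delta/2 .
\]
If $\bs x_0\in\overline{\cl K}_s$, then $\bs x_0$ is feasible, so every
solution lies in $\overline{\cl K}_s$. Chen, Mazumdar and Yuan \cite{cmy}
recently proved that the uniform $\ell_2$-error of 1-bit sensing with
sub-Gaussian matrices cannot decay faster than $M^{-1/3}$, up to logarithms,
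on compressible vectors and matrices.

For features, the back projection $\bs\Phi^T\bs y/M$ of \cite{xu} estimates a
fixed linear form with error $O(M^{-1/2})$. Knudson, Saab and Ward
\cite{knudson} reach this rate for the norm from thresholded bits. For
regression with uniform noise, Yi and Neykov \cite{yi} bound the error on the
whole vector and give a lower bound of order $1/M$. We know of no published
bound that narrows the gap between $M^{-1/2}$ and $M^{-1}$ for features of
compressible signals.

The closest precedent for \eqref{eq:law} is in nonparametric boundary models.
There, Rei{\ss} and Selk \cite{reiss} estimate integrals of a H\"older
function at the geometric mean of the parametric and the pointwise rates. In
those models an observation involves the unknown function at a single point,
and lower bounds can use independent local perturbations. Here every
measurement involves every coordinate, and $\cl K$ is arbitrary.

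\section{Proximity of Measurement Distributions}
\label{sec:hiding}

This section shows that a shift of size $c\sqrt{\delta\epsilon/M}$ cannot be
detected if the rest of the signal is drawn from a large enough
$\epsilon$-separated set. We first check that the posterior on such a set
stays spread out. This is a standard $\chi^2$ form of the strong converse in
channel coding.

\begin{proposition}
\label{prop:spread}
Let $\bs x_0$ be uniform on a finite set $\cl T\subset R\,\bb B^N$, and let
$\pi$ be its posterior law given at most $M$ of the pairs
$(\bs\varphi_i,y_i)$. Then
$\bb E\max_{\bs h}\pi(\{\bs h\})\leq e^{3MR/\delta}|\cl T|^{-1/2}$.
\end{proposition}
\begin{proof}
Let $f=\ind_{[-1/2,1/2]}$, and consider the density
$b(y)=(1+2R)^{-1}e^{-(|y|-1/2)_+/R}$. For $z=\scp{\bs\varphi}{\bs h}$ and $n$
uniform, the excess $(|z+n|-1/2)_+$ is at most $|z|$, and it is nonzero with
probability at most $|z|$. Since $\bb E|g|e^{|g|}<4$ for $g\sim\cl N(0,1)$,
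\[
\bb E\int\frac{f(y-z)^2}{b(y)}\,\ud y\leq(1+2R)\big(1+\bb E|z|e^{|z|/R}\big)
\leq e^{6R}.
\]
Let $p_{\bs h}=\prod_if(y_i-\scp{\bs\varphi_i}{\bs h})$ and
$B=\prod_ib(y_i)$. By Cauchy--Schwarz,
\[
\bb E\max_{\bs h}\pi(\{\bs h\})=\frac1{|\cl T|}\,\bb E\int\max_{\bs h}p_{\bs h}
\leq\frac1{|\cl T|}\Big(\sum_{\bs h}\bb E\int\frac{p_{\bs h}^2}{B}\Big)^{1/2}
\leq\frac{e^{3MR}}{|\cl T|^{1/2}} .\qedhere
\]
\end{proof}

Shifting the uniform density $f$ by a small $t$ changes it by about $|t|$ in
the sense of $\hel$. After smoothing with Gaussian noise of level $s$, the
change is only about $t^2/s$. The next result is the key step. It says that a
random projection of any measure that avoids low-dimensional subspaces smooths
$f$ almost as well.

\begin{proposition}[Blurring]
\label{prop:blur}
Let $\pi$ be a finitely supported probability measure on $\bb B^N$, let
$0<s\leq1$ and $k\geq1$. For $\bs h_1,\dots,\bs h_k$ drawn independently from
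$\pi$, set
\[
\beta=\bb P[\dist(\bs h_1,{\rm span}(\bs h_2,\dots,\bs h_k))<s].
\]
For $\bs\varphi\sim\cl N(0,\Id)$, let
$p_{\bs\varphi}(y)=\int f(y-\scp{\bs\varphi}{\bs h})\,\ud\pi(\bs h)$ with
$f=\ind_{[-1/2,1/2]}$. Then, for all $t\in\bb R$,
\[
\bb E\,\hel\big(p_{\bs\varphi},p_{\bs\varphi}(\cdot-t)\big)\lesssim
\frac{t^2}{s}+|t|\,\beta+|t|\,\frac{\log^{3/2}(2k)}{k}.
\]
\end{proposition}
\begin{proof}
By symmetry, and since $\hel\leq2$, we may assume $0<t\leq1/2$. By convexity,
we may replace $\pi$ by the empirical measure of the $\bs h_j$, drawn
independently of $\bs\varphi$. Put $a_j=\scp{\bs\varphi}{\bs h_j}$. Let
$U=U(y)$ and $V=V(y)$ count the $a_j$ in $I=[y-t,y]$ and in $J=[y-1,y]$,
respectively, with the convention $0/0=0$.

We use $(\sqrt P-\sqrt{P'})^2\leq(P-P')^2/\max(P,P')$. Where the unshifted
density is the larger one, it equals $V/k$ and exceeds the other by at most
$U/k$, both counts being taken at $y+1/2$. The other case is the mirror image
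under $\bs\varphi\mapsto-\bs\varphi$. Therefore
\begin{equation}
\label{eq:X}
\bb E\,\hel\big(p_{\bs\varphi},p_{\bs\varphi}(\cdot-t)\big)
\leq\frac2k\int X(y)\,\ud y,\qquad X(y):=\bb E[U^2/V].
\end{equation}

Fix $y$. Let $U_j,V_j$ be the counts with $a_j$ left out, and
$\chi_j=U_j/(1+V_j)\leq1$. If $a_j\in I$, then $U/V=1/V+\chi_j$. Hence
\[
U^2/V=U/V+\textstyle\sum_j\ind_{a_j\in I}\,\chi_j .
\]
Let $\cl F_j$ be generated by all the $\bs h_l$ and by $(a_l)_{l\neq j}$. Given
$\cl F_j$, the variable $a_j$ is Gaussian, and its standard deviation
$\sigma_j\leq1$ is the distance from $\bs h_j$ to the span of the other
$\bs h_l$. Both $\chi_j$ and $\sigma_j$ are $\cl F_j$-measurable. Set
$\alpha_j=\bb P[a_j\in I|\cl F_j]$ and $\kappa_j=\bb P[a_j\in J|\cl F_j]$.
When $\sigma_j\geq s$, we use
$2\alpha_j\chi_j\leq\alpha_j^2/\kappa_j+\kappa_j\chi_j^2$. If $a_j\in J$, then
$\chi_j\leq U/V$, so
\[
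\textstyle\sum_j\bb E[\kappa_j\chi_j^2]=\bb E\sum_{j:a_j\in J}\chi_j^2\leq X .
\]
Moving $X/2$ to the left-hand side gives
\begin{equation}
\label{eq:three}
X\leq2\,\bb E[U/V]+2\sum_j\bb P[a_j\in I,\ \sigma_j<s]
+\sum_j\bb E\big[\ind_{\sigma_j\geq s}\,\alpha_j^2/\kappa_j\big].
\end{equation}
We integrate the three terms in $y$. The second one gives $2kt\beta$.

For the first, $a_j\in I$ implies $[a_j-\frac12,a_j]\subset J$, so
\[
\int\frac UV\,\ud y\leq t\sum_j\frac1{|\{l:a_l\in[a_j-\frac12,a_j]\}|}.
\]
Cut the line into intervals of length $1/2$. The points in one interval
contribute at most $1+\frac12+\dots+\frac1k$ to this sum. At most
$4\max_j|a_j|+2$ intervals are occupied, and
$\bb E\max_j|a_j|\leq\sqrt{2\log(2k)}$. The first term thus gives
$O(t\log^{3/2}(2k))$.

For the third, translate so that $a_j$ has the centered Gaussian density
$\gamma$ of standard deviation $\sigma=\sigma_j\in[s,1]$. Then
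$\alpha_j^2\leq t\int_I\gamma(u)^2\ud u$. For every $u\in I$,
\[
\kappa_j\geq\int_{u-\sigma/2}^u\gamma\geq
\frac\sigma2\,\gamma(u)\,e^{-|u|/(2\sigma)-1/8}.
\]
It follows that
$\int\alpha_j^2/\kappa_j\,\ud y\lesssim
(t^2/\sigma)\int\gamma(u)e^{|u|/(2\sigma)}\ud u\lesssim t^2/s$. Inserting the
three bounds in \eqref{eq:X} ends the proof.
\end{proof}

It remains to pass from one measurement to $M$ of them. The measurements are
dependent once the signal is random, but a Fourier argument still allows us to
add up their contributions.

\begin{proposition}[Hidden shift]
\label{prop:hide}
There is a universal $c_1>0$ with the following property. Let
$\delta/M\leq\epsilon\leq\delta/16$, let $\bs u$ be a unit vector and let
$\bs a\in\bb R^N$. Let $\cl T\subset\bs u^\perp\cap16\epsilon\bb B^N$ be
$\epsilon$-separated, with $\log|\cl T|\geq120M\epsilon/\delta$. Denote by
$P_\theta$ the law of $(\bs\Phi,\bs y)$ when
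$\bs x_0=\bs a+\theta\bs u+\bs h$, with $\bs h$ uniform on $\cl T$. Then
\[
|\theta|\leq c_1\sqrt{\delta\epsilon/M}\quad\Rightarrow\quad
\TV(P_0,P_\theta)\leq1/4 .
\]
\end{proposition}
\begin{proof}
Subtracting $\bs\Phi\bs a$, we may take $\bs a=0$. Let $p$ be the density of
$\bs\Phi\bs h+\bs n$ given the restriction of $\bs\Phi$ to $\bs u^\perp$. The
vector $\bs g=\bs\Phi\bs u\sim\cl N(0,\Id)$ is independent of this restriction,
and $\hel(P_0,P_\theta)=\bb E\,\hel(p,p(\cdot-\theta\bs g))$.

Let $\mu$ be the probability measure whose density is the squared modulus of
the Fourier transform of $\sqrt p$. By Plancherel's identity,
$\hel(p,p(\cdot-\bs b))=2\int(1-\cos\scp{\bs\zeta}{\bs b})\,\ud\mu(\bs\zeta)$.
Averaging over $\bs g$,
\begin{align*}
\bb E_{\bs g}\,\hel(p,p(\cdot-\theta\bs g))
&=2\int\Big(1-\prod_ie^{-\theta^2\zeta_i^2/2}\Big)\ud\mu\\
&\leq\sum_i2\int\big(1-e^{-\theta^2\zeta_i^2/2}\big)\ud\mu
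=\sum_i\bb E_{\bs g}\,\hel\big(p,p(\cdot-\theta g_i\bs e_i)\big),
\end{align*}
where $\bs e_i$ is the $i$-th basis vector.

In the $i$-th term only $y_i$ is shifted. This term is therefore the average,
over $(y_l)_{l\neq i}$, of the same distance for the conditional density of
$y_i$. That density is $p_{\bs\varphi_i}$ of Prop.~\ref{prop:blur}, where
$\pi$ is the posterior of $\bs h$ given the other measurements. The measure
$\pi$, the restriction of $\bs\varphi_i$ to $\bs u^\perp$, and $g_i$ are
independent.

We apply Prop.~\ref{prop:blur} with $t=\theta g_i$, $s=\epsilon/4$ and
$k=\lceil L\rceil$, where $L=M\epsilon\geq1$. Consider the points of $\cl T$
within $\epsilon/4$ of a subspace of dimension at most $k-1\leq L$. Their
projections on it are $\epsilon/2$-separated and have norm at most
$16\epsilon$. By comparing volumes, there are at most $65^L$ of them. Hence
$\beta\leq65^L\max_{\bs h}\pi(\{\bs h\})$, and Prop.~\ref{prop:spread} gives
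$\bb E\beta\leq65^Le^{48L-60L}\leq e^{-L}$.

Set $\rho=\sqrt{\epsilon/M}$, so that $M\rho=\sqrt L$. Summing over $i$,
\[
\hel(P_0,P_\theta)\lesssim\frac{\theta^2}{\rho^2}
+\frac{|\theta|}{\rho}\,\sqrt L\Big(e^{-L}+\frac{\log^{3/2}(4L)}{L}\Big)
\lesssim\frac{\theta^2}{\rho^2}+\frac{|\theta|}{\rho}.
\]
This is at most $1/16$ when $|\theta|\leq c_1\rho$ with $c_1$ small.
\end{proof}

\section{Corrected Consistent Basis Pursuit}
\label{sec:upper}

Our estimators compute a pilot $\hat{\bs x}$ from the first
$m=\lfloor M/2\rfloor$ measurements and correct it with the other $m'=M-m$.
The hypotheses of the next two propositions force $M\geq2$, so that
$m\geq M/3$.

\subsection{Pilot Estimates}

Both pilot bounds adapt known arguments. We prove them because we need them
without extra logarithms. The first follows the local entropy method of Le Cam
and Birg\'e \cite{lecam,birge}.

\begin{proposition}
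\label{prop:net}
If $\epsilon_M\leq\delta/20$, some estimator using $m$ measurements satisfies,
for each $\bs x_0\in\cl K$, $\|\hat{\bs x}-\bs x_0\|_2\leq C\epsilon_M$ with
probability at least $19/20$.
\end{proposition}
\begin{proof}
Let $\cl G$ be a maximal $t$-separated subset of $\cl K$, with
$t=16\epsilon_M$. Let $\hat{\bs x}$ minimize
$D(\bs u)=\sum_{i\leq m}|q_i-A_i(\bs u)|$ over $\cl G$. By \eqref{eq:round} and
Markov's inequality, the point of $\cl G$ nearest to $\bs x_0$ has
$D\leq40mt\leq320L_M$ with probability at least $39/40$.

Since $(\cl K-\bs x)/2\subset\cl K$ for $\bs x\in\cl K$, the part of $\cl K$
within $2b$ of $\bs x$ is covered by $e^{\cl H(b/2)}$ balls of radius $b$
centered in $\cl K$. We iterate this from radius $2^jt$ down to $t/4$. By
\eqref{eq:facts}, at most $e^{2(j+2)L_M}$ points of $\cl G$ lie within $2^jt$
of $\bs x_0$.

Let $\|\bs u-\bs x_0\|_2=b$. Given $z_i$, the mean of $e^{-|e_i|}$ is the
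linear interpolation of the values $e^{-l}$, $l\in\bb N\cup\{0\}$, at $|z_i|$.
It is thus at most $e^{-|z_i|/2}$. Moreover, $|z_i|/b$ stochastically
dominates a uniform variable on $[0,1]$. Therefore
$\bb Ee^{-|e_i|}\leq(1+b/4)^{-1}$.

Consequently, the probability that some $\bs u\in\cl G$ with
$2^{j-1}t<b\leq2^jt$ has $D(\bs u)\leq320L_M$ is at most
\[
\exp\Big(L_M\Big[2(j+2)+320-\frac{\log(1+2^{j+1}\epsilon_M)}{3\epsilon_M}\Big]\Big).
\]
As $\epsilon_M\leq1/20$, the last fraction is at least
$\frac{20}3\log(1+2^{j+1}/20)\geq4j-16$. The bound is then at most $e^{-j}$
for $j\geq340$, and the sum over these $j$ is below $1/40$.
\end{proof}

The second pilot is CoBP. Its analysis uses the measurements that fall near a
cell edge, as in \cite{yi}, and a rectified loss, as in \cite{jung}.

\begin{proposition}
\label{prop:cobp}
Let $\bar\epsilon_M\leq c\delta$ and fix $\bs x_0\in\cl K$. With probability
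at least $19/20$, every $\bs u\in\cl K$ with
$|y_i-\scp{\bs\varphi_i}{\bs u}|\leq\delta/2$ for all $i\leq m$ satisfies
$\|\bs u-\bs x_0\|_2\leq C\bar\epsilon_M$. For $\cl K=\overline{\cl K}_s$, this
covers the CoBP estimate from $m$ measurements.
\end{proposition}
\begin{proof}
Let $t=C\bar\epsilon_M\leq1$ and $s_i=1/2-|n_i|$. The number $k$ of indices in
$I=\{i\leq m:s_i\leq t/10\}$ is binomial with mean $mt/5\gtrsim C$. For $C$
large, $k\geq Mt/30$ with probability at least $39/40$. Given $\bs n$, the
vectors $\bs g_i=-\sign(n_i)\bs\varphi_i$ are independent and standard
Gaussian.

If the claim fails, convexity provides $\bs h\in2\cl K$ with $\|\bs h\|_2=t$
and $\scp{\bs g_i}{\bs h}\leq s_i$ for all $i\leq m$. Then
$\sum_{i\in I}\scp{\bs g_i}{\bs h}_+\leq kt/10$, which is at least $kt/4$ below
its mean $kt/\sqrt{2\pi}$. By symmetrization and contraction
\cite[Lemma 6.3, Thm.~4.12]{ledoux}, the expected largest deviation over such
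$\bs h$ is at most
$4\sqrt k\,w(2\cl K\cap t\bb B^N)\leq8t\sqrt{kM\bar\epsilon_M}$. By Markov's
inequality, the conditional failure probability is at most
$32\sqrt{M\bar\epsilon_M/k}\leq32\sqrt{30/C}$. This is below $1/40$ for $C$
large.
\end{proof}

\subsection{One-Step Correction}

Given a pilot, we set $e_i=q_i-A_i(\hat{\bs x})$ for $i>m$, and
\begin{equation}
\label{eq:step}
\tilde{\bs x}=\hat{\bs x}+\frac1{m'}\sum_{i>m}e_i\bs\varphi_i,\qquad
\sigma^2=\frac1{m'^2}\sum_{i>m}e_i^2 .
\end{equation}
This is the update of quantized iterative hard thresholding \cite{qiht}
without the thresholding. It plays the role of the correction in the debiased
Lasso \cite{zhang}. Most $e_i$ vanish when the pilot is accurate, which is why
it improves on the rate $M^{-1/2}$.

\begin{proposition}
\label{prop:step}
Suppose that $\|\hat{\bs x}-\bs x_0\|_2\leq\epsilon$ with probability at least
$19/20$, for a known $\epsilon>0$. Let
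$\rho=\sqrt{\epsilon(\delta+\epsilon)/M}$ and $\tau=C\rho$.
\begin{itemize}
\item[(i)] For an independent $\bs g\sim\cl N(0,\Id)$, the law of
$\check{\bs x}=\tilde{\bs x}+(\tau^2-\sigma^2)_+^{1/2}\bs g$ is within total
variation $1/10$ of $\cl N(\bs x_0,\tau^2\Id)$.
\item[(ii)] The estimator constructed below is within $C\rho$ of
$\|\bs x_0\|_2$ with probability at least $9/10$.
\end{itemize}
\end{proposition}
\begin{proof}
We condition on a successful pilot and put $\bs h=\bs x_0-\hat{\bs x}$ and
$z_i=\scp{\bs\varphi_i}{\bs h}$.

(i) The case $\bs h=0$ is immediate. Otherwise, the components of the
$\bs\varphi_i$ orthogonal to $\bs h$ are independent of all the $(z_i,e_i)$.
Given the latter, $\tilde{\bs x}-\bs x_0$ is $\cl N(0,\sigma^2\Id)$ on
$\bs h^\perp$, and its coordinate along $\bs h$ is
\[
\eta=\frac1{m'}\sum_{i>m}\Big(\frac{e_iz_i}{\|\bs h\|_2}-\|\bs h\|_2\Big).
\]
By \eqref{eq:round}, the terms are centered and
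$\bb E\eta^2+\bb E\sigma^2\lesssim\rho^2$. If $\sigma\leq\tau$, the conditional
law of $\check{\bs x}-\bs x_0$ differs from $\cl N(0,\tau^2\Id)$ only along
$\bs h$, where it is $\cl N(\eta,\tau^2-\sigma^2)$. The total variation
distance is then $O(|\eta|/\tau+\sigma^2/\tau^2)$. This bound is trivially
true if $\sigma>\tau$. Its mean is at most $1/20$ for $C$ large.

(ii) First replace the pilot by $0$ if its norm is at most $2\epsilon$. After
this change, $\|\hat{\bs x}\|_2\leq2\|\bs x_0\|_2$ and
$\|\bs h\|_2\leq3\min(\epsilon,\|\bs x_0\|_2)$. Let
$\psi(t)=2\sum_{l\geq1}(|t|-l+\frac12)_+$. This function vanishes on
$[-\frac12,\frac12]$ and satisfies $\psi(z+\frac12)-\psi(z-\frac12)=2z$, so
$\bb E\psi(z+n)=z^2$ for $n$ uniform. Also, $\psi(z+n)\leq2|z|(1+|z|)$, and it
is nonzero with probability at most $\min(|z|,1)$. Hence
$\bb E\psi(z+n)^2\leq8z^2(|z|+z^2)$. The statistic
\[
S=\|\hat{\bs x}\|_2^2+\frac1{m'}\sum_{i>m}
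\Big(2e_i\scp{\bs\varphi_i}{\hat{\bs x}}
+\psi\big(y_i-\scp{\bs\varphi_i}{\hat{\bs x}}\big)\Big)
\]
thus has mean $\|\hat{\bs x}+\bs h\|_2^2=\|\bs x_0\|_2^2$. Its standard
deviation is
$O((\|\hat{\bs x}\|_2+\|\bs h\|_2)\rho)=O(\|\bs x_0\|_2\,\rho)$. Our estimator
is $\sqrt{S_+}$. It is exact if $\bs x_0=0$. Otherwise its error is at most
$|S-\|\bs x_0\|_2^2|/\|\bs x_0\|_2$, and Chebyshev's inequality concludes.
\end{proof}

\section{Limits of Feature Estimation}
\label{sec:limits}

\subsection{Fixed Signal}

We can now prove the main result. Its first item is of classical type
\cite{lecam,birge} and identifies $\epsilon_M$ as the reconstruction error.

\begin{proposition}[Main result]
\label{prop:main}
Let $\bs\Phi$ be Gaussian and let $\cl K$ be compact, symmetric and convex,
with $R_{\cl K}\geq\delta/M$ and $\epsilon_M\leq\delta/20$. Then, with
universal constants:
\begin{itemize}
\item[(i)] $\cl E_M(\bs x_0)\asymp\epsilon_M$;
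\item[(ii)] $\cl E_M(\scp{\bs v}{\bs x_0})\asymp\omega_{\bs v}(\rho_M)$ for
every $\bs v\in\bb R^N$;
\item[(iii)] $\cl E_M(\|\bs x_0\|_2)\asymp\rho_M$;
\item[(iv)] $\tau_M\asymp\rho_M$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Upper bounds.} Props.~\ref{prop:net} and \ref{prop:step} give those in
(i), (iii) and (iv). For (ii), the minimax theorem gives
\[
\omega_{\bs v}(\rho_M)=\min_{\bs u}\Big\{\rho_M\|\bs u\|_2
+\max_{\bs x\in\cl K}\scp{\bs v-\bs u}{\bs x}\Big\}.
\]
As in the white noise model \cite{donoho}, we take a minimizer $\bs u$ and
output $\scp{\bs u}{\check{\bs x}}$. With probability at least $0.85$, its
error is at most
$2\tau\|\bs u\|_2+|\scp{\bs v-\bs u}{\bs x_0}|\lesssim\omega_{\bs v}(\rho_M)$.

\emph{Lower bound in (i).} For $t=\epsilon_M/48$, \eqref{eq:facts} provides a
$t$-separated subset of $\cl K\cap2t\bb B^N$ with at least $e^{L_M}$ points.
By Prop.~\ref{prop:spread}, a uniformly chosen point of it is identified with
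probability at most $e^{-3L_M/8}<3/4$. So $\cl E_M(\bs x_0)\geq t/2$.

\emph{Lower bounds in (ii) and (iii).} We use the method of two fuzzy
hypotheses \cite{tsybakov}. Suppose that two priors on $\cl K$ give data laws
within total variation $1/4$, and that the values of $F$ on their supports are
separated by a gap $\Delta$. Then $\cl E_M(F)\geq\Delta/2$, since a better
estimator would give a test with both error probabilities at most $1/4$.

For (ii), we may assume $\omega_{\bs v}(\rho_M)>0$, and we let
$\bs z\in\cl K\cap\rho_M\bb B^N$ attain this value. For (iii), we take
$\bs v\in\cl K$ of norm $R_{\cl K}$ and $\bs z=\rho_M\bs v/(2R_{\cl K})$, which
is in $\cl K$ by \eqref{eq:facts}. Let $\lambda=\min(1/4,c_1/16)$, and let
$C_1$ be a large constant.

If $L_M<C_1$, then $\|\bs z\|_2\leq\sqrt{C_1}/M$. By \eqref{eq:twopoint}, the
two signals $0$ and $\bs z/(4\sqrt{C_1})$ give both bounds.

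Assume now $L_M\geq C_1$, and let $t=\epsilon_M/16$. The set
$\cl B=\cl K\cap2t\bb B^N$ contains a $t$-separated set of size at least
$e^{L_M}$. Using \eqref{eq:section}, write each of its points as
$\bs p+4\bs h'$. Here $\bs h'\in\cl B\cap\{\bs z,\bs v\}^\perp$, and $\bs p$
lies in a fixed planar disc of radius $6t$. For a constant fraction of the
points, the vectors $\bs p$ lie in one set of diameter $t/2$. The corresponding
vectors $\bs h=\bs h'/2$ are $t/16$-separated and belong to
$\frac12\cl K\cap t\bb B^N$.

We then keep only the vectors whose norms fall in the most populated interval
of length $\lambda\rho_M/8$. This costs a factor $O(\sqrt{L_M}/\lambda)$. For
$C_1$ large, the remaining set $\cl T$ has $\log|\cl T|\geq L_M/2$. It
satisfies the hypotheses of Prop.~\ref{prop:hide} with
$\epsilon=\epsilon_M/256$ and $\bs u=\bs z/\|\bs z\|_2$. Also,
$\lambda\|\bs z\|_2\leq c_1\rho_M/16=c_1\sqrt{\epsilon/M}$. Thus, for any
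$\bs a$ and for $\bs h$ uniform on $\cl T$, the signals
\[
\bs a+\bs h\qquad\text{and}\qquad\bs a+\bs h+\lambda\bs z
\]
give data laws within total variation $1/4$. They lie in $\cl K$ when
$\bs a\in\frac14\cl K$.

For (ii), take $\bs a=0$. The feature equals $0$ under the first prior and
$\lambda\omega_{\bs v}(\rho_M)$ under the second.

For (iii), take $\bs a=\bs v/4$. We have $\bs h\perp\bs v$ and
$\|\bs h\|_2\leq t\leq\|\bs a\|_2/2$. Adding $\lambda\bs z$ therefore raises
the norm by at least $\lambda\|\bs z\|_2/2=\lambda\rho_M/4$. Changing $\bs h$
within $\cl T$ alters it by at most $\lambda\rho_M/8$. The gap is at least
$\lambda\rho_M/8$.

\emph{Lower bound in (iv).} Let $\bs v$ be the unit direction of a farthest
point of $\cl K$, so that $\omega_{\bs v}(\rho_M)\geq\rho_M/2$. A simulation
at level $\tau$ estimates $\scp{\bs v}{\bs x_0}$ within $2\tau$ with
probability at least $0.85$. By (ii), $\tau\gtrsim\rho_M$.
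\end{proof}

When $\cl K=\overline{\cl K}_s$ and
$\bar\epsilon_M\asymp\epsilon_M\leq c\delta$, Prop.~\ref{prop:cobp} allows CoBP
to replace the pilot of Prop.~\ref{prop:net}. All four orders are then reached
by convex programming and simple averages.

\subsection{All Signals at Once}

The guarantee of \cite{cobp} holds for all signals with one draw of
$(\bs\Phi,\bs\xi)$. The next result shows that $\rho_M$ must then be replaced
by at least $\bar\epsilon_M$. It strengthens the diameter bound of \cite{cmy},
in the Gaussian case, to every prescribed direction and every set $\cl K$.

We use Gordon's theorem in the form of \cite[Thm.~3]{cgmt}. Let $\cl S$ be the
unit sphere of $\bb R^M$, let $\cl D$ be compact and let $\Psi$ be continuous.
If $\bs G,\bs g,\bs g'$ have independent $\cl N(0,1)$ entries, then
\begin{multline}
\label{eq:gordon}
\bb P\Big[\min_{\bs\zeta\in\cl S}\max_{\bs h\in\cl D}\
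\scp{\bs\zeta}{\bs G\bs h}+\Psi(\bs\zeta)<0\Big]\\
\leq2\,\bb P\Big[\min_{\bs\zeta\in\cl S}\max_{\bs h\in\cl D}\
\scp{\bs g'}{\bs h}+\|\bs h\|_2\scp{\bs g}{\bs\zeta}+\Psi(\bs\zeta)\leq0\Big].
\end{multline}

\begin{proposition}
\label{prop:uniform}
Fix $\bs v\in\bb R^N$ and $\bs x_0\in\frac12\cl K$. With probability at least
$9/10$, there is $\bs u\in\cl K$ with $\bs A(\bs u)=\bs A(\bs x_0)$ and
$\scp{\bs v}{\bs u-\bs x_0}\geq c\,\omega_{\bs v}(\bar\epsilon_M)$. On this
event, every estimator of the feature errs by at least
$c\,\omega_{\bs v}(\bar\epsilon_M)/2$ at one of these two signals.
\end{proposition}
\begin{proof}
Let $\bar L=M\bar\epsilon_M$. Choose a small constant $\eta$ and then a large
constant $C_1$. If $\bar L<C_1$, take $\bs z\in\cl K\cap\bar\epsilon_M\bb B^N$
attaining $\omega_{\bs v}(\bar\epsilon_M)$, and apply \eqref{eq:twopoint} to
$\bs u=\bs x_0+\bs z/(10C_1)$.

Otherwise, let $t=\eta\bar\epsilon_M$, let $\bs z\in\cl K\cap t\bb B^N$ attain
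$\omega_{\bs v}(t)$, and put
$\cl D=\cl K\cap t\bb B^N\cap\{\bs z,\bs v\}^\perp$. By \eqref{eq:section},
$w(\cl D)\geq t(\sqrt{\bar L}-3)/4$. Set $\bs b=\bs\Phi\bs z$ and
$s_i=1/2-|n_i|$. Both are independent of the restriction of $\bs\Phi$ to
$\bs z^\perp$.

If $\bs\Phi\cl D+\bs b$ misses the box $\prod_i[-s_i,s_i]$, a hyperplane
strictly separates them. The event on the left of \eqref{eq:gordon} then
occurs, with $\Psi(\bs\zeta)=\scp{\bs\zeta}{\bs b}+\sum_is_i|\zeta_i|$. We
apply \eqref{eq:gordon} conditionally on $\bs b$ and $\bs n$. The min-max on
its right-hand side is at least
\[
\max_{\bs h\in\cl D}\scp{\bs g'}{\bs h}
-\Big(\sum_i(t|g_i|+|b_i|-s_i)_+^2\Big)^{1/2}.
\]
By Gaussian concentration, the first term exceeds $w(\cl D)-3t$ with
probability at least $0.98$. Since $s_i$ is uniform on $[0,1/2]$, the sum has
mean $O(Mt^3)$. The second term is thus $O(t\sqrt{\eta\bar L})$ with
probability at least $0.98$. With our choice of $\eta$ and $C_1$, the
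difference is positive when both events hold.

So, with probability at least $0.92$, some $\bs h\in\cl D$ satisfies
$|\scp{\bs\varphi_i}{\bs z+\bs h}|\leq s_i$ for all $i$. Almost surely all
$s_i>0$, and then $\bs u=\bs x_0+(\bs z+\bs h)/4\in\cl K$ lies in the cell of
$\bs x_0$. Finally,
$\scp{\bs v}{\bs u-\bs x_0}=\omega_{\bs v}(t)/4\geq
\eta\,\omega_{\bs v}(\bar\epsilon_M)/4$.
\end{proof}

\section{Examples}
\label{sec:examples}

We now evaluate the rates. By Sudakov's inequality \cite[Thm.~3.18]{ledoux},
$\cl H(t)\lesssim w(\cl K\cap t\bb B^N)^2/t^2$, and both sides are
non-increasing. To get $\epsilon_M\asymp\bar\epsilon_M\asymp t$, it is
therefore enough to check at a single value $t$ that
\begin{equation}
\label{eq:check}
\cl H(t)\gtrsim Mt/\delta\qquad\text{and}\qquad
w(\cl K\cap t\bb B^N)^2\lesssim Mt^3/\delta .
\end{equation}

\subsection{Compressible Vectors}

\begin{corollary}
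\label{cor:vec}
Let $\cl K=\{\bs u\in\bb B^N:\|\bs u\|_1\leq\sqrt K\}$ with $1\leq K\leq N$.
Assume $M\leq\delta N^{3/2}/\sqrt K$, and put
$\ell=\log(e\delta N^{3/2}/(M\sqrt K))$. If
$t:=(\delta K\ell/M)^{1/3}\leq c\min(1,\delta)$, then the minimax errors on one
entry and on the norm both have order
\[
\rho_M\asymp(K\ell)^{1/6}(\delta/M)^{2/3},
\]
and corrected CoBP attains this order. With probability at least $9/10$, every
estimator of a given entry has error $\Omega(t)$ at some signal of $\cl K$.
\end{corollary}
\begin{proof}
Let $k=K/t^2\in[4,N]$. Direct substitution gives $\log(eN/k)\asymp\ell$, so
$k\log(eN/k)\asymp Mt/\delta$. The width bound in \eqref{eq:check} is the
standard estimate
$w(\{\bs u\in\bb B^N:\|\bs u\|_1\leq\sqrt k\})^2\lesssim k\log(eN/k)$
\cite{plan}, scaled by $t^2$.

The set $\cl K$ contains all $k'$-sparse vectors of norm at most $2t$, where
$k'=\lfloor k/4\rfloor$. Packing one $k'$-dimensional ball gives
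$\cl H(t)\geq k'\log2$. There are also $(N/4k')^{k'/2}$ supports of size $k'$
with pairwise intersections smaller than $k'/2$ \cite[Lemma 10.12]{foucart}.
Their scaled indicators give $\cl H(t)\geq\frac{k'}2\log(N/4k')$. Together
these prove \eqref{eq:check}.

For a basis vector $\bs v$, we have $\omega_{\bs v}(s)=\min(s,1)$. The claims
follow from Props.~\ref{prop:cobp} to \ref{prop:uniform}.
\end{proof}

The condition on $M$ covers the whole compressive range $M\leq N$ as soon as
$\delta\geq\sqrt{K/N}$.

\subsection{Compressible Matrices}

\begin{corollary}
\label{cor:mat}
Let $\cl K=\{\bs U\in\bb R^{n\times n}:\|\bs U\|_*\leq\sqrt r,\
\|\bs U\|_F\leq1\}$ with $1\leq r\leq n$. Assume $M\leq\delta n^{5/2}/\sqrt r$
and $t:=(\delta nr/M)^{1/3}\leq c\min(1,\delta)$. Then the minimax errors on
one entry and on the Frobenius norm have order
\[
\rho_M\asymp(nr)^{1/6}(\delta/M)^{2/3}.
\]
The minimax error on the whole matrix in operator norm has order
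$\sqrt n\,\rho_M$. Corrected CoBP attains these orders. With probability at
least $9/10$, every estimator of a given entry has error $\Omega(t)$ at some
matrix of $\cl K$.
\end{corollary}
\begin{proof}
We have $w(\cl K)^2\leq4nr=4Mt^3/\delta$. Let
$k=\lfloor r/(4t^2)\rfloor\in[1,n]$. The matrices supported on $k$ fixed
columns with Frobenius norm at most $2t$ lie in $\cl K$. So
$\cl H(t)\geq nk\log2\gtrsim Mt/\delta$, which proves \eqref{eq:check}. The
claims on entries and on the Frobenius norm follow as before.

In operator norm, the estimate $\check{\bs x}$ of Prop.~\ref{prop:step} has
error $O(\sqrt n\,\rho_M)$. Conversely, an estimate with operator norm error
$b$ can be replaced by a nearest point of $\cl K$ in that norm, whose error is
at most $2b$. Since $\|\bs U\|_F^2\leq\|\bs U\|_*\|\bs U\|$, its squared
Frobenius error is at most $4b\sqrt r$. Prop.~\ref{prop:main}(i) then forces
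$b\gtrsim t^2/\sqrt r\asymp\sqrt n\,\rho_M$.
\end{proof}

\subsection{Smooth Signals}

The modulus need not be linear. Let $\cl K=\{\bs u:\sum_jj^2u_j^2\leq1\}$ and
$\bs v=(1,\dots,1)$, which models a point value of a function described by its
Fourier coefficients. For $1/N\leq t\leq1/2$, the set $\cl K\cap t\bb B^N$ is
within constant factors of the ellipsoid with semi-axes $\min(t,1/j)$. Hence
$\omega_{\bs v}(t)\asymp w(\cl K\cap t\bb B^N)\asymp\sqrt t$. Also
$\cl H(t)\gtrsim1/t$, as $\cl K$ contains a ball of radius $2t$ and dimension
$\lfloor1/(2t)\rfloor$.

Assume $N\geq(M/\delta)^{3/4}$ and $\sqrt{\delta/M}\leq c\min(1,\delta)$. Then
\eqref{eq:check} holds at $t=\sqrt{\delta/M}$, and
$\rho_M\asymp(\delta/M)^{3/4}$. The minimax error on the point value has order
$(\delta/M)^{3/8}$, whereas a uniform guarantee cannot beat $(\delta/M)^{1/4}$.

\section{Conclusion}

For Gaussian QCS with dithering, on symmetric convex sets with
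$R_{\cl K}\geq\delta/M$ and $\epsilon_M\leq\delta/20$, we have determined the
minimax error of every linear feature and of the norm of a fixed signal. It is
governed by the single noise level $\sqrt{\delta\epsilon_M/M}$. For an entry of
a compressible vector or matrix, in the ranges of Cors.~\ref{cor:vec} and
\ref{cor:mat}, the exponent $1/4$ of \cite{cobp} improves to $2/3$ and no
further. It cannot exceed $1/3$ if the guarantee is to remain uniform. We have
not optimized the constants, and the argument does not cover non-Gaussian
matrices, since Prop.~\ref{prop:blur} relies on Gaussian conditioning. Whether
the white noise level $\rho_M$ also gives the minimax error for every norm on
the whole signal remains open.

\end{document}
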